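# A resolution limit for the reaction function in semi-linear SPDEs under small diffusivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the reaction function of a semi-linear stochastic heat equation can be estimated when the solution is observed with measurement noise. The time horizon is fixed, the diffusivity $\nu$ tends to zero, and $\varepsilon$ is the ratio of measurement noise to dynamic noise. For every Hölder smoothness $\beta\ge1$, and $\varepsilon\le\nu^\kappa$ with any $\kappa>0$, the pointwise minimax rate is

$$\nu^{\beta/(4\beta+2)}+\Big(\frac{\sqrt\varepsilon}{\log(e+\sqrt\varepsilon\,\nu^{-1/(2\beta+1)})}\Big)^{\beta/2}.$$

Up to logarithms, features of the reaction function finer than $\varepsilon^{1/4}$ cannot be recovered. For fixed $\varepsilon$ the rate is logarithmic, although a linear reaction can still be estimated at rate $\nu^{1/4}$. We also find the exact rate for noiseless local measurements, which obey the same limit. The upper bound rests on a double deconvolution and a non-linear stability estimate. The lower bound uses a cumulant expansion of the marginal likelihood in which all odd terms are exponentially damped.

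*MSC:* 60H15, 62G05, 62M30.

*Keywords:* Reaction-diffusion equation, measurement noise, minimax rate, deconvolution, local measurements, cumulant expansion.

## 1. Introduction

### 1.1. Overview

Stochastic reaction-diffusion equations are fitted to data from a measuring device, and the object of interest is usually the non-linear reaction. We ask how much of it survives the measurement. On the circle $\mathbb R/\mathbb Z$ and for $t\in[0,T]$, consider

$$dX_t=\nu\Delta X_t\,dt+f(X_t)\,dt+\nu^{1/4}dW_t,\qquad X_0=0,\tag{1.1}$$

$$dY_t=X_t\,dt+\varepsilon\nu^{1/4}dV_t,\tag{1.2}$$

with independent cylindrical Brownian motions $W,V$. We observe $Y$, know $\nu$ and $\varepsilon$, and want to estimate $f:\mathbb R\to\mathbb R$.

For fixed $T$ and $\nu$ the reaction cannot be estimated consistently. Gaudlitz and Reiß [9] discovered that small diffusivity restores consistency, and estimated a reaction intensity efficiently at rate $\nu^{1/4}$. Gaudlitz [8] introduced the noise level $\nu^{1/4}$, which keeps $X$ of order one, and obtained the pointwise minimax rate $\nu^{\beta/(4\beta+2)}$ for smoothness $1\le\beta\le2$. Altmeyer and Gaudlitz [1] proved posterior contraction for smoother, compactly supported $f$. Fine grids and finitely many spectral modes are treated in [12] and [11]. None of these works allows measurement errors.

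Pasemann and Reiß [14, 15] developed the theory of noisy observations for linear equations. In particular, the coefficient of a linear reaction can be estimated at rate $\nu^{1/4}$ even for fixed $\varepsilon$ [15]. This suggests that small diffusivity compensates for measurement noise. To our knowledge, the effect of such noise on the rate for a non-linear reaction function has not been determined.

We show that the compensation fails, and we quantify the failure exactly (Theorem 2.1). The rate for direct observations is retained if and only if $\varepsilon\lesssim\nu^{2/(2\beta+1)}$. Beyond this threshold, decreasing $\nu$ helps only logarithmically.

The relevant scale is easy to guess. On a window of duration $r^2$ and width $r\sqrt\nu$, the solution varies by $\sqrt r$, while the averaged measurement error has size $\varepsilon r^{-3/2}$. These balance at $r=\sqrt\varepsilon$, so the argument of $f$ is known only up to an error of size $\varepsilon^{1/4}$. This resembles regression with Gaussian errors in the variables [4]. Here, however, the covariate is generated by $f$ itself, and that affects both bounds.

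For the upper bound, the unresolved fluctuations of $X$ are only approximately Gaussian. For smooth $f$ our bound on the approximation error exceeds the target rate. We prove that this error depends on $f$ in a contractive way, and remove it by matching expectations.

For the lower bound, the likelihood is neither a product nor linear in $f$. If $g$ oscillates rapidly, the noise damps the terms of first order in $g$, but not those of even order. We therefore compare $g$ with $-g$ and control the likelihood to arbitrary order. This is possible in a more informative experiment, built so that its hidden variables are conditionally independent.

Several ingredients are borrowed. Local averaging with a time-shifted instrument follows [14], deconvolution kernels follow [4], and matching expectations is the principle of indirect inference [10]. The short-time Gaussian approximation is in the spirit of [6], and the cumulant bound is from [5]. The damping of terms with non-zero total frequency is familiar from the Coulomb gas [7].

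Subsection 1.2 fixes the setting. Section 2 presents the rate, the estimator, the lower bound and the main steps of the proofs. Section 3 treats local measurements and discrete data. The remaining proofs are in Appendices A–D.

### 1.2. Setting and guiding example

Put $L=\nu^{-1/2}\ge1$, $\ell=\log L$ and $\mathbb T=\mathbb R/L\mathbb Z$. Points of $[0,T]\times\mathbb T$ are written $z=(t,y)$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product on this set. Let $\mathcal L=\partial_t-\partial_y^2$ and $\mathcal L^*=-\partial_t-\partial_y^2$. Let $G$ be the heat kernel on $\mathbb T$, extended by zero to $t\le0$.

In terms of $u(t,y)=X_t(y/L)$, the model (1.1)–(1.2) becomes

$$u=G*f(u)+G*\dot W,\qquad Y(\chi)=\langle u,\chi\rangle+\varepsilon V(\chi),\quad\chi\in L^2([0,T]\times\mathbb T),\tag{1.3}$$

with independent space-time white noises $W,V$. Their filtration is $(\mathcal F_t)$, and $\|\cdot\|_q$ denotes the norm of $L^q(\mathrm P)$.

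Fix $\beta\ge1$ and $M,R>0$. The parameter class $\Sigma$ consists of all $f$ supported in $[-R,R]$ with $\|f\|_{C^\beta}\le M$. For integer $\beta$, this norm asks that $f^{(\beta-1)}$ be Lipschitz. In all cases it dominates $\|f\|_\infty$ and the Lipschitz constant of $f$. We estimate $f$ at a fixed $x_0\in(-R,R)$ different from the initial value $0$. The minimax risk is

$$\mathcal R(\nu,\varepsilon)=\inf_{\hat f}\sup_{f\in\Sigma}\mathrm E_f\big[(\hat f(x_0)-f(x_0))^2\big]^{1/2}.$$

Constants $c,C$ depend only on $\beta,M,R,T,x_0$, on fixed kernels, and on the numbers $\kappa,D$ where these appear. We write $a\lesssim b$ if $a\le Cb$ for all small $\nu$, uniformly over the stated range of the other parameters. We write $a\sim b$ if also $b\lesssim a$. All rates are expressed through

$$h_0=L^{-1/(2\beta+1)},\qquad v(r)=h_0^\beta+\Big(\frac r{\log(e+r/h_0^2)}\Big)^{\beta/2}.$$

**Example.** Let $f$ be a bistable reaction such as $x-x^3$, cut off smoothly outside a compact interval. Suppose that only a bound on two derivatives is known. Then $\beta=2$, and direct observation of $X$ gives the rate $h_0^2=\nu^{1/5}$.

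We need three properties of the solution. Density bounds of type (ii) go back to [13, 8].

**Lemma 1.1.** *The following hold uniformly in $f\in\Sigma$ and $L\ge1$.*

*(i) For $q\ge1$ and $|y-y'|\le1$, we have $\|u(z)-u(z')\|_q\le C_q(|t-t'|^{1/4}+|y-y'|^{1/2})$.*

*(ii) Let $\pi$ be a probability measure on $[0,T]\times\mathbb T$, and suppose that $\varsigma^2=\operatorname{Var}\int G*(\mathbf 1_{(s,T]}\dot W)\,d\pi$ is positive. Given $\mathcal F_s$, the variable $\int u\,d\pi$ has a density bounded by $C/\varsigma$. For $s=0$, its density at $x$ is at least $c\varsigma^{-1}\exp(-(|x|+MT)^2/(2\varsigma^2))$.*

*(iii) Let $u^{y,d}$ solve (1.3) with $W$ switched off at distance more than $d$ from $y$. Then $\|u(t,y')-u^{y,d}(t,y')\|_2\le Ce^{-d}$ for $|y'-y|\le1$.*

## 2. Main results

### 2.1. The minimax rate

**Theorem 2.1.**

*(i) For every $\kappa>0$, uniformly in $0\le\varepsilon\le\nu^\kappa$,*

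$$\mathcal R(\nu,\varepsilon)\sim v(\sqrt\varepsilon)=\nu^{\beta/(4\beta+2)}+\Big(\frac{\sqrt\varepsilon}{\log(e+\sqrt\varepsilon\,\nu^{-1/(2\beta+1)})}\Big)^{\beta/2}.$$

*(ii) Uniformly in $h_0\le\varepsilon\le1$,*

$$\varepsilon^{\beta/4}(\log\nu^{-1})^{-2\beta}\lesssim\mathcal R(\nu,\varepsilon)\lesssim\varepsilon^{\beta/4}(\log\nu^{-1})^{-\beta/8}.$$

Together the two parts cover all $\varepsilon\in[0,1]$. For fixed $\varepsilon>0$, consistent estimation is possible, but only at a logarithmic rate. We do not determine the exact power of the logarithm when $\varepsilon$ is not polynomially small.

**Example (continued).** For $\beta=2$ the noise is harmless exactly when $\varepsilon\lesssim\nu^{2/5}$. For $\varepsilon=\nu^\gamma$ with $0<\gamma<2/5$, the optimal rate is $\sqrt\varepsilon/\log\nu^{-1}$.

### 2.2. Construction of the estimator

Fix smooth probability densities $\phi_0,\psi_0,K$ with compact supports in $(-1,0)$, $(0,1)$ and $(-1,1)$. Put $\phi=\phi_0\otimes K$ and $\psi=\psi_0\otimes K$. For a window size $r>0$ let

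$$\phi_z(z')=r^{-3}\phi\big((t'-t)/r^2,(y'-y)/r\big),$$

and define $\psi_z$ likewise. Thus $\phi_z$ lies in the past of $z$, and $\psi_z$ lies in its future. With $\bar u_z=\langle u,\phi_z\rangle$, we observe a covariate and a response:

$$A_z=Y(\phi_z)=\bar u_z+\varepsilon V(\phi_z),$$

$$B_z=Y(\mathcal L^*\psi_z)=\langle f(u),\psi_z\rangle+W(\psi_z)+\varepsilon V(\mathcal L^*\psi_z).$$

Two errors separate $A_z$ from the argument $u(z')$ of $f$. One is $\varepsilon V(\phi_z)$. The other is $u(z')-\bar u_z$. For $z'=z+(r^2p_1,rp_2)$, the latter is approximately $N(0,rw(p))$, where

$$w(p)=\int_{\mathbb R^2}\Big(G^{\mathbb R}(p-p')-\int\phi(p'')G^{\mathbb R}(p''-p')\,dp''\Big)^2dp'$$

and $G^{\mathbb R}$ is the heat kernel on the line. The function $w$ is bounded on the support of $\psi$.

Let $H$ be an even Schwartz function whose Fourier transform $\widehat H$ equals one near zero and is supported in $[-1,1]$. For a bandwidth $h>0$ put $H_h=h^{-1}H(\cdot/h)$. We undo the two errors with kernels $\Phi$ and $\Psi$, defined by

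$$\widehat\Phi(\omega)=\frac{\widehat H(h\omega)}{\int\psi(p)e^{-rw(p)\omega^2/2}dp},\qquad\widehat\Psi(\omega)=\widehat\Phi(\omega)\exp\big(\tfrac12\varepsilon^2\|\phi_z\|_{L^2}^2\omega^2\big).$$

Write $\mathrm{Av}_z$ for the average over $t\in[T/3,2T/3]$ and $y\in\{2ri:1\le i\le L/(2r)\}$. Define $S=(S_0,S_1)$ by

$$S_0(x)=\mathrm{Av}_z\,\Psi(A_z-x),\qquad S_1(x)=\mathrm{Av}_z\,\Psi(A_z-x)B_z.$$

Let $\|\theta\|_\circ^2=|\theta(x_0)|^2+\int_{-R}^R|\theta|^2$. The estimator is any $\hat f\in\Sigma$ with

$$\|S-\mathrm E_{\hat f}S\|_\circ\le\inf_{g\in\Sigma}\|S-\mathrm E_gS\|_\circ+h^\beta.\tag{2.1}$$

By separability, it can be chosen measurably from a countable subset of $\Sigma$. We make no claim about its computational cost.

**Theorem 2.2.** *There is $c_0>0$ with the following property. If $h$ is small enough and $\lambda:=r/h^2\le c_0\log(1/h)$, then for all $L\ge1$ and $\varepsilon\ge0$,*

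$$\sup_{f\in\Sigma}\mathrm E_f\|\hat f-f\|_\circ^2\le C\Big(h^{2\beta}+\frac{e^{C\Lambda}}{Lh}\Big),\qquad\Lambda=\lambda+\varepsilon^2r^{-4}(1+\lambda).$$

**Corollary 2.3.** *If $\varepsilon\le r^2$ and $r\le L^{-\kappa}$, a suitable bandwidth gives $\sup_{f\in\Sigma}\mathrm E_f\|\hat f-f\|_\circ^2\lesssim v(r)^2$.*

*Proof.* Put $\Theta=r/h_0^2$ and choose $h$ such that $\lambda=\min(\Theta,c\log(e+\Theta))$, with $c$ small. Then $h^\beta\sim v(r)$. Since $h$ is polynomially small in $L$, the condition on $\lambda$ holds. Moreover $\Lambda\le2\lambda+1$. The ratio of the two terms in Theorem 2.2 is therefore at most $C(\lambda/\Theta)^{\beta+1/2}e^{2C\lambda}$, which is bounded once $2Cc\le1$. ∎

### 2.3. Optimality

All lower bounds come from one experiment, in which $u$ is observed exactly after a smooth random field has been added to it.

For small $r>0$, tile $[0,T]\times\mathbb T$ by a regular grid of *cells* of duration $r_t\in[r^2/2,r^2]$ and width $r_y\in[r/2,r]$. Let $\mathcal Q$ be the set of cells not touching $t=0$, and let $N=|\mathcal Q|\le4TLr^{-3}$.

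**Definition 2.4.** A *mask* of scale $r$, order $k$ and constant $D\ge1$ is a finite family of smooth functions $\varphi_j$, vanishing at $t=0$, with two properties.

(a) Each $\varphi_j$ is non-zero on at most $D$ cells, at most $D$ of the functions are non-zero on any one cell, and $\|\mathcal L\varphi_j\|_{L^2}^2\le D/r$.

(b) For any $n\le k$ cells in $\mathcal Q$, there is a set $J$ with $|J|\le4n$ such that $\sum_{j\in J}\varphi_j=1$ on these cells.

The Gram matrix $\mathsf G=(\langle\mathcal L\varphi_i,\mathcal L\varphi_j\rangle)$ has norm at most $D^3/r$. Put $\sigma^2=r/(8D^3)$. Let $(\zeta_j)$ be a centred Gaussian vector, independent of $u$, with precision matrix

$$\mathsf P=\sigma^{-2}I-\mathsf G.$$

Its covariance is at most $2\sigma^2I$. The *masked observation* is

$$U=u+\zeta,\qquad\zeta=\sum_j\zeta_j\varphi_j.$$

The term $-\mathsf G$ makes the $\zeta_j$ independent given $U$ when $f=0$. Let $\mathcal R_U$ be the minimax risk for estimating $f(x_0)$ from $U$.

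**Theorem 2.5.** *Fix $D$.*

*(i) If $L^{-1}\le r\le\ell^{-2}$ and the mask has order $k=\lceil10\ell/\log(1/r)\rceil$, then*

$$\mathcal R_U\gtrsim\big(r\log(1/r)/\ell^2\big)^{\beta/2}.$$

*(ii) If $r\le L^{-\kappa}$ and the mask has order $\lceil10/\kappa\rceil$, then $\mathcal R_U\gtrsim v(r)$. The lower bound $h_0^\beta$ holds even if $u$ itself is observed.*

The proof is in Appendix B.2.

### 2.4. Major steps in the proof of the minimax rate

#### 2.4.1. Stability

For bounded $\theta:\mathbb R\to\mathbb R$ define

$$\mathcal K_f\theta(x)=\mathrm{Av}_z\,\mathrm E_f\big[\Phi(\bar u_z-x)\langle\theta(u),\psi_z\rangle\big].$$

We have $\mathrm E[\Psi(A_z-x)\mid u]=\Phi(\bar u_z-x)$. The two noise terms of $B_z$ are centred and independent of $A_z$. Hence

$$\mathrm E_fS_0=\mathcal K_f1,\qquad\mathrm E_fS_1=\mathcal K_ff.\tag{2.2}$$

The next three lemmas hold under the conditions of Theorem 2.2, uniformly in $f,g\in\Sigma$ and $|x|\le R$. Their constants do not depend on $c_0\le1$. They are proved in Appendix B.1. Put $\|\theta\|_h=\|\theta\|_\infty+h\|\theta'\|_\infty$.

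**Lemma 2.6.** *For $j=0,1$, we have $\operatorname{Var}_fS_j(x)\le Ce^{C\Lambda}/(Lh)$.*

**Lemma 2.7.** *There are numbers $p_f(x)\ge c$ such that, for all bounded Lipschitz $\theta$,*

$$|\mathcal K_f\theta(x)-p_f(x)(H_h*\theta)(x)|\le Ce^{C\lambda}h^{23/40}\|\theta\|_h.$$

**Lemma 2.8.** *We have $|(\mathcal K_g-\mathcal K_f)(f-f(x))(x)|\le Ce^{C\lambda}h^{23/40}\|g-f\|_\infty$.*

What matters about the exponent $23/40$ is that it exceeds $1/2$.

*Proof of Theorem 2.2.* Choose $c_0$ such that $e^{C\lambda}\le h^{-1/40}$. Let $g\in\Sigma$ and $\theta=g-f$. By (2.2), at the point $x$,

$$\mathrm E_gS_1-\mathrm E_fS_1-f(x)(\mathrm E_gS_0-\mathrm E_fS_0)=\mathcal K_g\theta+(\mathcal K_g-\mathcal K_f)(f-f(x)).$$

All moments of $H$ of positive order vanish, so $\|\theta-H_h*\theta\|_h\le Ch^\beta$. By Cauchy–Schwarz, $\|H_h*\theta\|_h\le Ch^{-1/2}\|\theta\|_\circ$. Lemmas 2.7 and 2.8 therefore give, for $|x|\le R$,

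$$|\theta(x)|\le C\big(h^\beta+|\mathrm E_gS(x)-\mathrm E_fS(x)|+h^{1/20}\|\theta\|_\circ\big).$$

Take the norm $\|\cdot\|_\circ$ and absorb the last term. For small $h$ we obtain the stability estimate

$$\|g-f\|_\circ\le C\big(h^\beta+\|\mathrm E_gS-\mathrm E_fS\|_\circ\big),\qquad f,g\in\Sigma.$$

By (2.1), $\|\mathrm E_{\hat f}S-\mathrm E_fS\|_\circ\le2\|S-\mathrm E_fS\|_\circ+h^\beta$. Lemma 2.6 completes the proof. ∎

#### 2.4.2. Measurement noise contains a mask

Take $0\le\vartheta\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\vartheta(\cdot-i)=1$. The *standard mask* consists of the functions

$$\vartheta(t/r_t-i)\,\vartheta(y/r_y-j),$$

one for each grid vertex with $i\ge1$. Its constant $D$ depends only on $\vartheta$. It has every order, since in (b) we may take for $J$ the corners of the given cells.

For this mask $\sum_j\varphi_j\le1$ and $\int\varphi_j\le r^3$. By Cauchy–Schwarz,

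$$\operatorname{Var}\langle\zeta,\chi\rangle\le2\sigma^2\sum_j\langle\varphi_j,\chi\rangle^2\le r^4\|\chi\|_{L^2}^2.$$

If $r\le\sqrt\varepsilon$, then $\varepsilon V$ is therefore distributed as $\zeta$ plus an independent Gaussian process. So $Y$ can be simulated from $U$ without knowing $f$, and

$$\mathcal R(\nu,\varepsilon)\ge\mathcal R_U\qquad\text{for }r\le\sqrt\varepsilon.\tag{2.3}$$

#### 2.4.3. Proof of Theorem 2.1

For the upper bound in (i), apply Corollary 2.3 with $r=\max(\sqrt\varepsilon,h_0^2)$. For the lower bound, combine (2.3) with Theorem 2.5(ii) at $r=\sqrt\varepsilon\le L^{-\kappa}$. The last sentence of that theorem covers $\varepsilon=0$.

The lower bound in (ii) follows from (2.3) and Theorem 2.5(i) with $r=\sqrt\varepsilon\,\ell^{-2}$.

For the upper bound in (ii), take $r=h^2$ and $h^8=C'\varepsilon^2/\ell$ in Theorem 2.2. Then $\Lambda=1+2\ell/C'$, so $e^{C\Lambda}\lesssim L^{1/2}$ for large $C'$. Since $\varepsilon\ge h_0$, we have $h\ge h_0^{1/2}$ for large $L$. Thus $L^{-1/2}h^{-1}\le h^{2\beta}$, and the risk is at most $Ch^\beta$. ∎

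## 3. Other observation schemes

### 3.1. Local measurements

The resolution limit also appears without any measurement error. Let $1/(2\delta)\in\mathbb N$ and $K_{\delta,i}(y)=\delta^{-1}K(y/\delta-2i)$. As in [2, 3], suppose that we observe the local measurements

$$\int X_t(y)K_{\delta,i}(y)\,dy,\qquad\int X_t(y)K_{\delta,i}''(y)\,dy,\qquad t\in[0,T],\quad1\le i\le1/(2\delta).$$

**Theorem 3.1.** *For every $\kappa>0$, uniformly in $\delta\le\nu^{1/2+\kappa}$, the minimax risk for these observations is of exact order $v(\delta/\sqrt\nu)$. In this range, the rate for full observations is retained if and only if $\delta\lesssim\nu^{1/2+1/(2\beta+1)}$.*

### 3.2. Discrete observations with errors

The lower bound extends to arbitrary deterministic designs. We do not prove a matching upper bound for them.

**Proposition 3.2.** *Suppose that finitely many values $X_{t_i}(y_i)$ are observed with independent $N(0,\varsigma^2)$ errors. Let $r\le\nu^\kappa$ be such that every rectangle of duration $r^2$ and width $r\sqrt\nu$ contains at most $\varsigma^2/r$ design points. Then the minimax risk is $\gtrsim v(r)$.*

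## Appendix A. Proofs for Section 1

Uniformly in $L\ge1$, $0<s\le T$ and $j\le2$, the heat kernel satisfies

$$\|\partial_y^jG(s,\cdot)\|_{L^1}\le Cs^{-j/2},\qquad\|\partial_y^jG(s,\cdot)\|_{L^2}^2\le Cs^{-j-1/2}.\tag{A.1}$$

For $j=0$ these bounds persist when $G$ is multiplied by $e^{|y|}$.

*Proof of Lemma 1.1.* Part (i) is the standard consequence of (A.1) and the boundedness of $f$; see [17, Chapter 3].

For (ii), put $\chi(z')=\varsigma^{-1}\mathbf 1_{t'>s}\int G(z-z')\pi(dz)$. This is a non-negative unit vector in $L^2$, and $\int G*\chi\,d\pi=\varsigma$. Write $\dot W=Z\chi+\dot W^\perp$, where $Z=W(\chi)$ is standard normal and independent of $(W^\perp,\mathcal F_s)$.

Fix $W^\perp$ and let $u^a$ be the pathwise solution for $Z=a$. The quotient $\dot u=(u^{a'}-u^a)/(a'-a)$ solves $\mathcal L\dot u=b\dot u+\chi$ with $|b|\le M$ and zero initial value. By the maximum principle,

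$$e^{-MT}G*\chi\le\dot u\le e^{MT}G*\chi.$$

Thus $a\mapsto\int u^a\,d\pi$ is increasing, with slopes between $e^{-MT}\varsigma$ and $e^{MT}\varsigma$. This proves the upper bound. For $s=0$ we also have $|\int u^a\,d\pi-\varsigma a|\le MT$. The value $x$ is therefore attained at some $|a|\le(|x|+MT)/\varsigma$, which proves the lower bound.

For (iii), let $m(t)=\sup_{y'}e^{-|y'-y|}\|u(t,y')-u^{y,d}(t,y')\|_2$. The weighted form of (A.1) gives $m(t)\le Ce^{-d}+C\int_0^tm(s)\,ds$. Gronwall's inequality concludes the proof. ∎

## Appendix B. Proofs for Section 2

### B.1. The upper bound

The function $\widehat\Phi(\cdot/h)$ is supported in $[-1,1]$, and its derivatives up to order three are bounded by $Ce^{C\lambda}$. Hence

$$|\Phi^{(j)}(x)|\le Ce^{C\lambda}h^{-1-j}(1+|x|/h)^{-3},\qquad j=0,1.\tag{B.1}$$

The same holds for $\Psi$ with $\Lambda$ in place of $\lambda$.

For $\pi=\phi_z$, the variance in Lemma 1.1(ii) is an average of the integrals $\int_s^{t'\wedge t''}G(t'+t''-2a,y'-y'')\,da$ over $z',z''\in\operatorname{supp}\phi_z$. The integrand is at least $c(t-a)^{-1/2}$ for $a\le t-3r^2/2$. Therefore

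$$\varsigma^2\ge c\sqrt{t-s}\qquad\text{if }t-s\ge2r^2.\tag{B.2}$$

For such $s$, both $\bar u_z$ and $A_z$ have conditional densities bounded by $C(t-s)^{-1/4}$ given $\mathcal F_s$. Taking $s=0$ shows that their unconditional densities are bounded.

*Proof of Lemma 2.6.* The part $\mathrm{Av}_z\Psi(A_z-x)W(\psi_z)$ of $S_1$ is an Itô integral, because $A_z$ is $\mathcal F_t$-measurable and $\psi_z$ is supported after time $t$. The spatial supports for different centres are disjoint. By Itô's isometry and Young's inequality in time, its variance is at most

$$C(r/L)^2\cdot(L/r)\cdot r^{-1}\sup_z\mathrm E\,\Psi(A_z-x)^2\le\frac{Ce^{C\Lambda}}{Lh}.$$

The kernel $\mathcal L^*\psi_z$ is $r^{-2}$ times a sum of two kernels of the same product form. So the part containing $\varepsilon V(\mathcal L^*\psi_z)$ obeys this bound with an extra factor $\varepsilon^2r^{-4}\le\Lambda$.

It remains to treat $\mathrm{Av}_zF_z$, where $F_z$ is $\Psi(A_z-x)$ or $\Psi(A_z-x)\langle f(u),\psi_z\rangle$. If $|t-t'|\ge2r^2$, conditioning at the earlier time gives

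$$\mathrm E|F_zF_{z'}|\le C\|\Psi\|_{L^1}^2|t-t'|^{-1/4}.$$

Otherwise $\mathrm E|F_zF_{z'}|\le C\|\Psi\|_{L^2}^2\le Ce^{C\Lambda}/h$. Also $\mathrm E|F_z|\le C\|\Psi\|_{L^1}$. Since $r^2\le h$, the average of $|\operatorname{Cov}(F_z,F_{z'})|$ over $t,t'$ is at most $Ce^{C\Lambda}$.

If $|y-y'|=d\ge4$, replace $u$ by $u^{y,d/2}$ in $F_z$ and by $u^{y',d/2}$ in $F_{z'}$. The resulting variables are independent. Lemma 1.1(iii) and (B.1) give $|\operatorname{Cov}(F_z,F_{z'})|\le Ce^{C\Lambda}h^{-3}e^{-d/2}$.

The fraction of pairs $(y,y')$ with distance in $[d,d+1]$ is at most $C/L$. Summing over $d$, we find $\operatorname{Var}(\mathrm{Av}_zF_z)\le Ce^{C\Lambda}\log(1/h)/L$, which suffices. ∎

*Proof of Lemma 2.7.* Fix $z=(t,y)$ and put $\tau=h^{8/5}\ge2r^2$.

**Step 1: Gaussian approximation.** For $|t'-t|\le r^2$ and $|y'-y|\le r$, write

$$u(z')=u^\circ(z')+\Gamma(z')+O(\tau).$$

Here $u^\circ$ is the heat flow started from $u(t-\tau,\cdot)$, and $\Gamma=G*(\mathbf 1_{(t-\tau,T]}\dot W)$. The remainder is the drift accumulated after $t-\tau$.

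By (A.1), the Gaussian part of $u^\circ(z')-u^\circ(z)$ has variance at most

$$C\int_{\tau/2}^\infty(r^2s^{-3/2}+r^4s^{-5/2})\,ds\le Cr^2\tau^{-1/2}.\tag{B.3}$$

Its drift part is $O(r)$. Hence $\|u^\circ(z')-u^\circ(z)\|_q\le C_qr\tau^{-1/4}$.

Let $z'=z+(r^2p_1,rp_2)$ with $p\in\operatorname{supp}\psi$. Put $\bar\Gamma=\langle\Gamma,\phi_z\rangle$ and $\Gamma'=\Gamma(z')-\bar\Gamma$. By scaling, $\Gamma'$ has standard deviation $\sqrt{rw(p)}+O(r\tau^{-1/4}+\tau)$. Indeed, the times before $t-\tau$ in the definition of $w$ are controlled by (B.3), and periodisation contributes $O(e^{-c/\tau})$.

On the window, the variances of the increments of $\Gamma$ are $O(r)$, and $\operatorname{Var}\Gamma$ varies by $O(r^2\tau^{-1/2})=O(r)$. By polarisation, all covariances of $\Gamma$ on the window agree up to $O(r)$. So $\operatorname{Cov}(\Gamma',\bar\Gamma)=O(r)$. Since $\operatorname{Var}\bar\Gamma\ge c\sqrt\tau$ by (B.2), the projection of $\Gamma'$ onto $\bar\Gamma$ has standard deviation $O(r\tau^{-1/4})$.

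With $\xi=u^\circ(z)+\bar\Gamma$, we have thus shown that

$$\bar u_z=\xi+e_1,\qquad u(z')=\xi+\sqrt{rw(p)}\,Z+e_2,\qquad\|e_i\|_q\le C_q(1+\lambda)h^{8/5},$$

where $Z$ is standard normal and independent of $\xi$.

**Step 2: The density of $\xi$.** Lemma 1.1(ii) applies to $u^\circ(z)$ with $s=0$ and $\varsigma\sim1$. Moreover $\bar\Gamma$ is an independent Gaussian variable with variance of order $\sqrt\tau$. So the density $p_z$ of $\xi$ satisfies

$$p_z\le C,\qquad|p_z'|\le C\tau^{-1/4},\qquad p_z\ge c\ \text{ on }[-R,R].$$

**Step 3: Conclusion.** Put $e_*=(|e_1|+|e_2|)/h$. By (B.1), dropping $e_1$ and $e_2$ changes $\Phi(\bar u_z-x)\theta(u(z'))$ by at most

$$Ce^{C\lambda}\|\theta\|_h\,h^{-1}(1+|\xi-x|/h)^{-3}\,e_*(1+e_*)^3.$$

Hölder's inequality with exponents $40/39$ and $40$ bounds the expectation of this by $Ce^{C\lambda}h^{3/5-1/40}\|\theta\|_h$. We are left with

$$\int\Phi(a-x)\,\mathrm E\,\theta\big(a+\sqrt{rw(p)}Z\big)\,p_z(a)\,da.$$

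Replacing $p_z(a)$ by $p_z(x)$ costs at most $Ce^{C\lambda}h\tau^{-1/4}\|\theta\|_\infty$, and $h\tau^{-1/4}=h^{3/5}$. By the definition of $\Phi$, integration against $\psi(p)\,dp$ then gives exactly $p_z(x)(H_h*\theta)(x)$. Set $p_f=\mathrm{Av}_zp_z$. ∎

*Proof of Lemma 2.8.* Fix $z$ and let

$$F(u)=\Phi(\bar u_z-x)\langle f(u)-f(x),\psi_z\rangle.$$

Put $\theta=g-f$, and let $\mathrm E_s$ refer to the reaction $f+s\theta\in\Sigma$ for $0\le s\le1$. By Girsanov's theorem,

$$\frac d{ds}\mathrm E_sF(u)=\mathrm E_s\Big[F(u)\int\theta(u)\,dW\Big].$$

Let $d=10\log(1/h)$. Split the stochastic integral into the part $\mathcal M_0$ within distance $d$ of $y$, and the parts $\mathcal M_j$ at distances in $(d+j-1,d+j]$, $j\ge1$.

By martingale representation, $F(u^{y,d+j-1})$ is a constant plus an Itô integral over the strip of radius $d+j-1$. It is therefore orthogonal to $\mathcal M_j$. Lemma 1.1(iii) gives

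$$\sum_{j\ge1}|\mathrm E_s[F(u)\mathcal M_j]|\le Ce^{C\lambda}h^{-2}e^{-d}\|\theta\|_\infty.$$

Since $f$ is Lipschitz, (B.1) yields

$$|F(u)|\le Ce^{C\lambda}(1+|\bar u_z-x|/h)^{-2}\big(1+h^{-1}\langle|u-\bar u_z|,\psi_z\rangle\big).$$

The first random factor has $L^{3/2}$ norm $O(h^{2/3})$. The second has $L^{12}$ norm $O(1+\sqrt\lambda)$ by Lemma 1.1(i). So $\|F(u)\|_{4/3}\le Ce^{C\lambda}h^{2/3}$, while $\|\mathcal M_0\|_4\le C\sqrt d\,\|\theta\|_\infty$. Apply Hölder's inequality, integrate over $s$ and average over $z$. ∎

### B.2. Proof of Theorem 2.5

We use the two-point bound [16, Theorem 2.2]. If two reactions differ by $a$ at $x_0$ and their observation laws are within total variation distance $1/2$, then the minimax risk is at least $a/4$.

Steps 1–4 assume $L^{-1}\le r\le\ell^{-2}$, so that $N\le CL^4$. We write $\mathrm P_0$ for the Gaussian model with $f=0$.

**Step 1: Conditional independence.** Under $\mathrm P_0$ define

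$$\rho_j=\sigma^2\big((\mathsf P\zeta)_j-W(\mathcal L\varphi_j)\big),$$

where $\mathsf P$ acts on the coefficient vector. Since $\mathsf P+\mathsf G=\sigma^{-2}I$ and $G*\mathcal L\varphi_j=\varphi_j$,

$$\operatorname{Cov}(\rho)=\sigma^2I,\qquad\operatorname{Cov}(\rho_j,u(z))=-\sigma^2\varphi_j(z),\qquad\operatorname{Cov}(\rho_j,U(z))=0.\tag{B.4}$$

So the $\rho_j$ are independent of each other and of $U$. Furthermore,

$$\zeta_j-\rho_j=\sigma^2\big(W(\mathcal L\varphi_j)+\langle\mathcal L\zeta,\mathcal L\varphi_j\rangle\big)$$

is a function of $\mathcal LU=\dot W+\mathcal L\zeta$. Hence $u+\sum_j\rho_j\varphi_j$ is $U$-measurable.

As $\dot W=\mathcal Lu$, the restrictions of $u$ and $W$ to a cell $Q$ are functions of $U$ and of those $\rho_j$ for which $\varphi_j$ is non-zero on $Q$. Call two cells adjacent if they share such an index. Given $U$, functionals of single cells have this graph as a dependency graph. Its degree is at most $D^2$.

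**Step 2: Damping of non-zero frequencies.** For $\xi\in\mathbb R$ put

$$\mathcal M_Q^\xi=\int_Qe^{i\xi(u-x_0)}dW,\qquad\mathcal I_Q^\xi=\int_Qe^{i\xi(u-x_0)}dz.$$

Take $n\le k$ cells and a set $J$ as in Definition 2.4(b). Let $\tau=|J|^{-1}\sum_{j\in J}\rho_j$, which has variance $s=\sigma^2/|J|$. By (B.4), $\operatorname{Cov}(\tau,u(z))=-s$ on these cells. Also $\mathcal L\sum_{j\in J}\varphi_j$ vanishes there. So $\tau$ is jointly independent of $U$ and of the restrictions of $u+\tau$ and $W$ to these cells.

Let $\Pi$ be a product of integrals $\mathcal M^\xi_Q$, $\mathcal I^\xi_Q$ over these cells, with frequencies summing to $\bar\xi$. Approximation by Riemann sums shows that $e^{i\bar\xi\tau}\Pi$ is a function of the restrictions just named. Therefore

$$\mathrm E_0[\Pi\mid U]=e^{-s\bar\xi^2/2}\,\mathrm E_0\big[e^{i\bar\xi\tau}\Pi\mid U\big].\tag{B.5}$$

**Step 3: The hypotheses.** Fix $d>0$ with $[x_0-2d,x_0+2d]\subset(-R,R)\setminus\{0\}$. Let $0\le\chi_0\le1$ be smooth, supported in this interval, and equal to one on $[x_0-d,x_0+d]$. For $\omega\ge1$, $b>0$ and $m\in\mathbb N$, put

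$$g(x)=a\cos(\omega(x-x_0))\operatorname{sinc}\big(b(x-x_0)/m\big)^m,\qquad a=c_*\omega^{-\beta}.$$

We shall always ensure that

$$b\le\omega/2,\qquad(m/(bd))^m\le1/L.\tag{B.6}$$

Then $g(x)=a\int e^{i\xi(x-x_0)}\mu(d\xi)$ for a probability measure $\mu$ on $\{\xi:||\xi|-\omega|\le b\}$. For small $c_*\le1$ it follows that $\pm\chi_0g\in\Sigma$. Also $|g(x)|\le1/L$ for $|x-x_0|\ge d$.

We make two negligible modifications. First, replace the reaction $\pm\chi_0g$ by $\pm g\mathbf 1_{t>r_t}$. Under the latter, $u$ is centred Gaussian with variance $O(r)$ up to time $r_t$. Since $\chi_0$ vanishes near $0$, Girsanov's theorem bounds the Kullback–Leibler divergence by $CL(L^{-2}+e^{-c/r})$, which tends to zero.

The modified models have densities $\exp\sum_{Q\in\mathcal Q}(\pm\mathcal M_Q-\mathcal I_Q/2)$ with respect to $\mathrm P_0$, where

$$\mathcal M_Q=\int_Qg(u)\,dW,\qquad\mathcal I_Q=\int_Qg(u)^2dz\le a^2r^3.$$

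Second, stop both integrals on $Q$ when the martingale first reaches $\pm\eta$, where $\eta=ar^{3/2}\ell\le r$. Denote the stopped variables by primes, and put

$$\Xi_\pm=\sum_{Q\in\mathcal Q}\big(\pm\mathcal M_Q'-\mathcal I_Q'/2\big),\qquad\mathrm P_\pm=e^{\Xi_\pm}\mathrm P_0.$$

These are probability measures, under which $W$ acquires a drift bounded by $a$. Under any such drift, the exponential martingale inequality shows that a given cell is stopped with probability at most $2e^{-(\ell-1)^2/2}$. The stopped and unstopped densities agree if no cell is stopped. Hence the law of $U$ under $\mathrm P_\pm$ is within total variation distance $o(1)$ of its law for the reaction $\pm\chi_0g$.

**Step 4: Expansion of the likelihood.** The density of $U$ under $\mathrm P_\pm$ is $Z_\pm=\mathrm E_0[e^{\Xi_\pm}\mid U]$. Let $\operatorname{cum}_n$ denote cumulants under $\mathrm P_0(\cdot\mid U)$. The summands of $\Xi_\pm$ are bounded by $2\eta$. By Step 1 and Proposition D.1, for every $j\ge1$,

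$$\Big|\log Z_\pm-\sum_{n\le j}\frac{\operatorname{cum}_n(\Xi_\pm)}{n!}\Big|\le N(C\eta)^{j+1}.\tag{B.7}$$

**Step 5: Proof of (i).** Here $k\le5\ell/\log\ell+1$. Choose

$$\omega^2=C_1k\ell/r,\qquad m=\lceil\ell\rceil,\qquad b=em/d,$$

with a large constant $C_1\ge1$. Since $\omega^2\ge k\ell^3$ and $k=o(\ell)$, we have $4kb\le\omega$ for large $L$. In particular (B.6) holds.

The laws $\mathrm P_\pm$ need not be close to $\mathrm P_0$, so we must estimate under $\mathrm P_+$. Let $F\ge0$ be a functional of at most $k$ cells. All but $Ck$ summands of $\Xi_+$ are jointly independent of $F$ given $U$. Bayes' formula and $k\eta\to0$ give

$$\mathrm E_0[F\mid U]\le e^{Ck\eta}\,\mathrm E_+[F\mid U]\le2\,\mathrm E_+[F\mid U].\tag{B.8}$$

Let $\Pi$ be a product of at most $k$ factors $\mathcal M_Q$ or $\mathcal I_Q$, with an odd number of factors of the first kind. Insert the Fourier representation of $g$ and use the stochastic Fubini theorem. Then $\Pi$ is $a^j$ times an average of products as in Step 2, where $j\le2k$ is odd. In each product, $\bar\xi$ is a sum of $j$ points of $\operatorname{supp}\mu$. Because $j$ is odd,

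$$|\bar\xi|\ge\omega-2kb\ge\omega/2.$$

Under $\mathrm P_+$, the Burkholder–Davis–Gundy inequality bounds the $L^2$ norm of each product by $(Ck)^k$. Since $s\ge\sigma^2/(4k)$, equations (B.5) and (B.8) yield

$$\mathrm E_+\big|\mathrm E_0[\Pi\mid U]\big|\le(Ck)^ke^{-s\omega^2/8}\le(Ck)^kL^{-cC_1}.$$

Let $\Pi'$ be the product of the stopped factors. By (B.8), Cauchy–Schwarz and the bound on stopping,

$$\mathrm E_+\big|\mathrm E_0[\Pi-\Pi'\mid U]\big|\le(Ck)^ke^{-\ell^2/8}.$$

Now let $n\le k$ and expand $\operatorname{cum}_n(\Xi_+)-\operatorname{cum}_n(\Xi_-)$ by multilinearity. Only joint cumulants with an odd number of entries $\mathcal M_Q'$ remain. A joint cumulant vanishes unless its cells are connected in the dependency graph. Counting spanning trees shows that there are at most $N(Cn)^n$ connected tuples.

Each joint cumulant is a linear combination of products of moments, with absolute coefficients summing to at most $n^n$. Every such product contains a moment $\mathrm E_0[\Pi'\mid U]$ of the odd type above. Its other factors are bounded by one. Together with (B.7), this gives

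$$\mathrm E_+|\log Z_+-\log Z_-|\le N(Ck)^{4k}\big(L^{-cC_1}+e^{-\ell^2/8}\big)+2N(Cr)^{k+1}.$$

We have $k\log(Ck)\le C\ell$ and $(Cr)^k\le r^{k/2}\le L^{-5}$. So the right-hand side tends to zero if $C_1$ is large.

The total variation distance between the two laws of $U$ equals $\mathrm E_+(1-Z_-/Z_+)_+$, so it tends to zero as well. The reactions $\pm\chi_0g$ differ by $2c_*\omega^{-\beta}$ at $x_0$, and $\omega^{-2}\gtrsim r\log(1/r)/\ell^2$. This proves (i).

**Step 6: Proof of (ii).** Under $\mathrm P_0$ we have $\operatorname{Var}u(z)\ge\sqrt{t/(2\pi)}$. For direct observation of $u$, the divergence between the reactions $0$ and $f$ is therefore

$$\frac12\int\mathrm E_0f(u(z))^2dz\le CL\|f\|_{L^2}^2.$$

A bump of width $h_0$ and height $ch_0^\beta$ gives the lower bound $h_0^\beta$. This settles the case $r\le h_0^2$.

If $r\ge h_0^{3/2}$, then $\log(e+r/h_0^2)\gtrsim\ell$ and $\log(1/r)\ge\kappa\ell$. The claim follows from (i).

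It remains to treat $h_0^2\le r\le h_0^{3/2}$. Here we compare $\chi_0g$ with $0$. Put $\Theta=r/h_0^2$ and

$$\omega^2=C_1\log(e+\Theta)/r,\qquad b=\omega/2,\qquad m=\lceil4\beta+2\rceil.$$

Since $\omega\ge h_0^{-3/4}$, condition (B.6) holds for large $L$. Moreover,

$$L\|g\|_{L^2}^2\le Cc_*^2\Theta^{\beta+1/2},\qquad N\eta^3\le C\ell^3Lr^{3(\beta+1)/2}\to0.$$

Write $\mathcal M,\mathcal M',\mathcal I'$ for the sums over $\mathcal Q$. Using $\mathrm E_0(\mathcal M')^2=\mathrm E_0\mathcal I'$ and the dependency graph, we find

$$\mathrm E_0\operatorname{cum}_1(\Xi_+)=-\tfrac12\mathrm E_0\mathcal I',$$

$$\mathrm E_0\operatorname{cum}_2(\Xi_+)=\mathrm E_0\mathcal I'-\big\|\mathrm E_0[\mathcal M'\mid U]\big\|_2^2+O(N\eta^3).$$

The bound on stopping gives $\|\mathcal M-\mathcal M'\|_2\to0$. By (B.7) with $j=2$, the divergence between the laws of $U$ satisfies

$$-\mathrm E_0\log Z_+\le\big\|\mathrm E_0[\mathcal M\mid U]\big\|_2^2+o(1).\tag{B.9}$$

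Apply Step 2 to a single cell $Q$, keeping in $J$ only functions that are non-zero on $Q$. This gives a variable $\tau_Q$ of variance $s_Q\in[\sigma^2/4,\sigma^2]$. Let $g_Q$ be the convolution of $g$ with $N(0,s_Q)$. Integrating (B.5) against $a\mu$ gives

$$\mathrm E_0[\mathcal M_Q\mid U]=\mathrm E_0[\widetilde{\mathcal M}_Q\mid U],\qquad\widetilde{\mathcal M}_Q=\int_Qg_Q(u+\tau_Q)\,dW.$$

The variable $\tau_Q$ depends only on $(\zeta_j)$ and on the noise in cells adjacent to, but different from, $Q$. So $\widetilde{\mathcal M}_Q$ is an Itô integral once $(\zeta_j)$ and the noise outside $Q$ are added to the initial $\sigma$-field. For non-adjacent $Q\ne Q'$, adding $(\zeta_j)$ and the noise outside $Q\cup Q'$ shows that $\widetilde{\mathcal M}_Q$ and $\widetilde{\mathcal M}_{Q'}$ are orthogonal.

For $z\in Q$, the Gaussian variable $u(z)+\tau_Q$ has variance $\operatorname{Var}u(z)-s_Q\ge c\sqrt t$, because $t\ge r^2/2$ and $s_Q\le r/8$. Plancherel's theorem gives $\|g_Q\|_{L^2}^2\le e^{-\sigma^2\omega^2/16}\|g\|_{L^2}^2$. Consequently,

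$$\big\|\mathrm E_0[\mathcal M\mid U]\big\|_2^2\le C\sum_Q\|\widetilde{\mathcal M}_Q\|_2^2\le CL\|g\|_{L^2}^2e^{-\sigma^2\omega^2/16}\le Cc_*^2\,\Theta^{\beta+1/2}(e+\Theta)^{-cC_1}.$$

Choose $C_1$ large and $c_*$ small. By (B.9) and Pinsker's inequality, the two-point bound applies and gives $\mathcal R_U\gtrsim\omega^{-\beta}$. Together with the bound $h_0^\beta$, this is $\mathcal R_U\gtrsim v(r)$. ∎

## Appendix C. Proofs for Section 3

*Proof of Theorem 3.1.* For $\varepsilon=0$ and $r=\delta L$, the statistics $A_z$ and $B_z$ are time integrals of the local measurements. Corollary 2.3 gives the upper bound.

For the lower bound we construct a mask that all local measurements annihilate. The Wronskian $KK'''-K'K''$ is non-zero on some interval. Otherwise $K''/K$ would be constant on a component of $\{K>0\}$, which is impossible because $K$ and $K'$ vanish at its endpoints.

Let $k=\lceil10/\kappa\rceil$. Use cells of width $r=\delta L/m$, so that the block of width $2\delta L$ carrying each rescaled kernel consists of $2m$ columns. Choose the integer $m$ so large that $k+1$ of these columns lie in the interval just found. Label them $0,\dots,k$ in every block. On each labelled column, the kernel and its second derivative are linearly independent.

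Take a spatial factor $\vartheta(\cdot/r-j)$ of the standard mask and a label $i$. The factor meets at most two blocks. By adding smooth functions supported in column $i$ of these blocks, we make it orthogonal to all kernels and to their second derivatives. Multiply the corrected factors, for all $j$ and $i$, by the temporal factors of the standard mask.

Up to translation and scaling, only finitely many functions occur. So Definition 2.4(a) holds with $D$ depending on $K$ and $\kappa$. Given at most $k$ cells, some label $i$ occurs in none of their columns. The functions with this label that are attached to the corners of the cells sum to one on them. This is (b).

The local measurements of $u$ and of $U$ coincide, so the data are a function of $U$. Theorem 2.5(ii) gives the lower bound $v(\delta L/m)\sim v(\delta L)$. ∎

*Proof of Proposition 3.2.* Use the standard mask and let $z_i$ be the rescaled design points. Each $\varphi_j$ is supported in four cells, so $\sum_i\varphi_j(z_i)\le4\varsigma^2/r$. For real $\alpha_i$, Cauchy–Schwarz gives

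$$\operatorname{Var}\sum_i\alpha_i\zeta(z_i)\le2\sigma^2\sum_j\Big(\sum_i\alpha_i\varphi_j(z_i)\Big)^2\le\frac{8\sigma^2\varsigma^2}r\sum_i\alpha_i^2\le\varsigma^2\sum_i\alpha_i^2.$$

The data can therefore be simulated from $U$, and Theorem 2.5(ii) applies. ∎

## Appendix D. Technical tool

A graph is a *dependency graph* for a family of random variables if any two disjoint sets of vertices with no edge between them index independent subfamilies.

**Proposition D.1.** *Let $\Xi$ be a sum of $N$ random variables, each bounded by $A$, with a dependency graph of degree at most $d$. If $q=2e(d+1)A\le1/2$, then for every $j\ge1$,*

$$\Big|\log\mathrm Ee^\Xi-\sum_{n\le j}\frac{\operatorname{cum}_n(\Xi)}{n!}\Big|\le2Nq^{j+1}.$$

*Proof.* Féray, Méliot and Nikeghbali [5, Chapter 9] prove that, for any such sum,

$$|\operatorname{cum}_n(\Xi)|\le2^{n-1}n^{n-2}N(d+1)^{n-1}A^n.$$

Thus $|\operatorname{cum}_n(\Xi)|/n!\le Nq^n$, and the cumulant series converges on the disc $|s|<2$. Its exponential agrees near zero with the entire function $s\mapsto\mathrm Ee^{s\Xi}$, and hence on the whole disc. Evaluate at $s=1$ and sum the tail. ∎
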